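\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Short proofs for locality-preserving allocations and coloured Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packing of coloured items is $(\alpha,\beta)$-approximate if, up to additive constants, it uses at most $\alpha$ times the optimal number of bins and each colour meets at most $\beta$ times the number of bins it would need alone. We give short proofs of the main results of Twigg and Xavier on such packings. With an unbounded number of colours, no online algorithm is $(O(1),O(1))$-approximate, and we obtain this from a single pigeonhole count. Offline, we reprove their two lower bounds and obtain $(1+\eps,O(1/\eps))$- and $(1.7,1+\eps)$-approximations, using the classical approximation scheme for uncoloured items as the only outside result. For items of size at least a fixed $\eps>0$, the simpler analysis improves their online $(2+\eps,1.7)$-approximation to $(1.7+\eps,1.7)$, which answers one of their questions.
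\end{abstract}

\section{Introduction}

Suppose that jobs or pieces of files are to be placed on identical machines, and that related ones share a colour. A good placement uses few machines, and also keeps each colour on few machines. The factors $\alpha$ and $\beta$ lost on these two objectives are called the \emph{bin stretch} and the \emph{colour stretch}. The main result of Twigg and Xavier~\cite{TX}, as announced in their abstract, has six parts. In their numbering, these are:
\begin{itemize}
\item Bin stretch $1+\eps$ forces colour stretch $\Omega(1/\eps)$, and for small $\eps$, colour stretch $1+\eps$ forces bin stretch at least $1.69103$ (their Theorems 1 and 2).
\item For fixed $\eps$, there are polynomial-time $(1+\eps,O(1/\eps))$- and $(1.7,1+\eps)$-approximations (their Section 4.1 and Theorem 4).
\item No online algorithm is $(O(1),O(1))$-approximate, but $(2+\eps,1.7)$ is possible online when all sizes are at least $\eps$ (their Theorems 5 and 9).
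\end{itemize}

We prove all six. The only earlier proofs we know are those of~\cite{TX}, and we simplify them in three ways.

First, their proof of online impossibility arranges rounds into stages and stages into groups, and tracks the colours that split within each group. We give each colour one item per round and let the sizes grow. One count then shows that some colour has all of its items in different bins (Theorem~\ref{thm:online-lb}).

Second, their two bounds of $1.7$ rest on two substantial theorems, the analyses of Bounded Best Fit~\cite{CJ} and of First Fit~\cite{JDUGG}. The offline bound also needs a lemma on repacking. We replace all three by one elementary lemma on the Harmonic algorithm, which we prove in full. The same lemma lowers the online bin stretch from $2+\eps$ to $1.7+\eps$ under the same size restriction, settling the first open problem of~\cite{TX}.

Third, their $(1+\eps,O(1/\eps))$-approximation modifies the inner steps of an approximation scheme. We merge small items beforehand and run the scheme unchanged.

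The two offline lower bounds were already short. We keep essentially the original instances, and shorten the count for the second. We do not revisit the supplementary results of~\cite{TX}, namely the $(3,1.7)$ algorithm with logarithmic additive terms and the scheme for a constant number of colours.

\section{Preliminaries}

An instance $I$ is a list of items, each with a colour and a size in $(0,1]$, to be packed into bins of capacity $1$. For a list $L$, write $s(L)$ for its total size and $\opt(L)$ for the least number of bins that can hold it, so $s(L)\le\opt(L)$. The items of colour $c$ form the list $I_c$. Given a packing, $P$ is the number of nonempty bins, and $P_c$ is the number of bins that colour $c$ \emph{spans}, meaning that they contain an item of that colour.

An algorithm is an \emph{$(\alpha,\beta)$-approximation} if there is a constant $K\ge0$ such that
\[
P\le\alpha\,\opt(I)+K \qquad\text{and}\qquad P_c\le\beta\,\opt(I_c)+K
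\]
for every instance $I$ and every colour $c$. As in~\cite{TX}, additive constants may depend on $\eps$, but not on the instance or its number of colours. An \emph{online} algorithm places each item permanently before it sees the next.

We use the following theorem of Fernandez de la Vega and Lueker~\cite{VL} about uncoloured items.

\paragraph{The scheme VL:} for each fixed $\eps>0$ there is a polynomial-time algorithm $\mathrm{VL}_\eps$ that packs any list $L$ into at most $(1+\eps)\opt(L)+O(1)$ bins, where the additive constant depends only on $\eps$.

\medskip
This scheme is also used in~\cite{TX}, and we need it only in Section~\ref{sec:offline}. Some such scheme is unavoidable there, since each offline guarantee reduces to this statement when there is one colour.

\subsection{Related work}

Chung et al.~\cite{Chung} studied locality-preserving allocation of divisible items. The model above is that of Twigg and Xavier~\cite{TX}. Besides their offline hard instances, we keep two of their ideas: overwhelming an online algorithm with geometrically growing volume spread over many colours, and moving a colour from shared to private bins once enough of it has arrived.

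The Harmonic algorithm and its weights are due to Lee and Lee~\cite{LL}. Lemma~\ref{lem:harmonic} is their analysis for six classes, together with an observation about consecutive items. Merging small items is a standard device; see Rothvoss~\cite{Roth} for one use in bin packing.

Azar et al.~\cite{AESV} and Epstein~\cite{Eps} study the \emph{price of clustering}, which is the loss incurred when every colour must have its own bins. They observe that it approaches $1.691\ldots$ when all colours are large, and Epstein bounds it by adding weights over colours, as we do. Here colours may be arbitrarily small, so some of them must share bins.

Rounds of geometrically growing item sizes are familiar from lower bounds for memory allocation, such as those of Luby et al.~\cite{LNO} and Bender et al.~\cite{Bender}. In that problem items also depart, and those proofs rely on the departures.

\section{Impossibility results for Offline Algorithms}

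Both bounds in this section hold regardless of running time.

\begin{theorem}\label{thm:lb1}
For $0<\eps<1/4$, every $(1+\eps,\beta)$-approximation has $\beta\ge\frac12\lfloor 1/(2\eps)\rfloor=\Omega(1/\eps)$.
\end{theorem}
\begin{proof}
Take $n$ red items of size $1-2\eps>1/2$ and $n$ blue items of size $2\eps$, so $\opt(I)=n$. The red items occupy $n$ bins, each with room for one blue item. There are at most $\eps n+K$ other bins, and they hold at most $n/2+O(1)$ blue items. So blue spans at least $n/2-O(1)$ bins, although it fits alone into $\lceil n/\lfloor1/(2\eps)\rfloor\rceil$ bins. Let $n\to\infty$.
\end{proof}

For the second bound, put $l_0=1$, $l_{i+1}=l_i(l_i+1)$ and $h_m=\sum_{i<m}1/l_i$. The sequence begins $1,2,6,42,1806,3263442$, which gives $h_6>1.6910302$.

\begin{theorem}\label{thm:lb2}
For $\eps>0$ and every $m\ge1$, an $(\alpha,1+\eps)$-approximation has $\alpha\ge h_m-m\eps$. In particular, $\alpha>1.69103$ if $\eps\le10^{-8}$.
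\end{theorem}
\begin{proof}
Since $\sum_{i<m}\frac1{l_i+1}=\sum_{i<m}\bigl(\frac1{l_i}-\frac1{l_{i+1}}\bigr)<1$, we can choose sizes $s_i\in(\frac1{l_i+1},\frac1{l_i}]$, for $0\le i<m$, with sum at most $1$. Let $n$ be a multiple of these $l_i$, and take $n$ items of size $s_i$ and colour $i$ for each $i$. Then $\opt(I)\le n$ and $\opt(I_i)=n/l_i$.

A bin holds at most $l_i$ items of colour $i$. If $F_i$ bins hold exactly that many, then $n\le(l_i-1)P_i+F_i$. As $P_i\le(1+\eps)n/l_i+K$, it follows that
\[
F_i\ge n/l_i-\eps n-O(1).
\]
Colour $i$ fills more than half of each of these $F_i$ bins, so no bin is counted for two colours. Hence $\alpha n+K\ge\sum_iF_i\ge(h_m-m\eps)n-O(1)$. Let $n\to\infty$.
\end{proof}

\section{Offline Algorithms}\label{sec:offline}

\subsection{A $(1+\eps,O(1/\eps))$-approximation algorithm}

A colour made of few pieces spans few bins in any packing. So we reduce the number of pieces and then ignore the colours.

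\begin{algorithm}[ht]
\caption{\textsc{Merge, then pack}}\label{alg:merge}
\begin{algorithmic}[1]
\STATE Let $\delta=\eps/6$, and regard each item as a piece.
\STATE While some colour has two pieces of size less than $\delta$, merge them into one piece.
\STATE Pack the resulting list $J$ of pieces with $\mathrm{VL}_\delta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:merge}
For fixed $0<\eps\le1$, Algorithm~\ref{alg:merge} is a polynomial-time $(1+\eps,6/\eps)$-approximation.
\end{theorem}
\begin{proof}
Each colour ends with at most one piece smaller than $\delta$, so $P_c\le s(I_c)/\delta+1\le(6/\eps)\opt(I_c)+1$.

Pieces of size at least $2\delta$ are original items, so they fit into $\opt(I)$ bins. Add the other pieces one at a time, opening a bin only when a piece fits nowhere. If a bin is opened in this way, then all bins except the last have load above $1-2\delta$. In either case $\opt(J)\le\opt(I)/(1-2\delta)+1$. The bin stretch is therefore at most $(1+\delta)/(1-2\delta)\le1+6\delta=1+\eps$.
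\end{proof}

\subsection{A $(1.7,1+\eps)$-approximation algorithm}

\paragraph{Harmonic~\cite{LL}:} for $j=1,\dots,5$, an item with size in $(\frac1{j+1},\frac1j]$ has \emph{class} $j$ and \emph{weight} $1/j$. An item of size $s\le\frac16$ has class $6$ and weight $\frac65s$. Write $w(L)$ for the total weight of $L$. The algorithm keeps at most one open bin per class, and puts each item into the open bin of its class, opening one if necessary. If the item does not fit, that bin is closed for good and a new one takes its place.

\begin{lemma}\label{lem:harmonic}
For every list $L$:
\begin{enumerate}
\item[(a)] $w(L)\le1.7\,\opt(L)$;
\item[(b)] Harmonic packs $L$ into at most $w(L)+6$ bins, and any block $S$ of consecutive items of $L$ spans at most $w(S)+12$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show that any feasible bin has weight at most $1.7$. The ratio of weight to size is at most $\frac32$ outside class 1, and at most $\frac43$ outside classes 1 and 2. So a bin with no item of class 1 weighs at most $\frac32$. A bin with an item of class 1 and none of class 2 weighs at most $1+\frac43\cdot\frac12=\frac53$. In a bin with one of each, the other items have total size below $\frac16$, so the weight is at most $1+\frac12+\frac65\cdot\frac16=1.7$.

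(b) A closed bin of class $j\le5$ has $j$ items, and a closed bin of class 6 has load above $\frac56$. So every closed bin weighs at least $1$. At most six bins are open at any time, which gives the first bound. For the second, set aside the at most twelve bins that are open just before or just after $S$ is packed. Every other bin that meets $S$ is closed and contains only items of $S$, so there are at most $w(S)$ of them.
\end{proof}

We now treat $w(I_c)$ as a budget for colour $c$. A colour gets its own bins if it can afford them. If it cannot, then its weight is so small that Harmonic already keeps it together.

\begin{algorithm}[ht]
\caption{\textsc{Private bins within budget}}\label{alg:budget}
\begin{algorithmic}[1]
\STATE For each colour $c$, pack $I_c$ alone with $\mathrm{VL}_\eps$, and let $q_c$ be the number of bins used.
\STATE Keep these bins for every colour with $q_c\le w(I_c)$.
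\STATE List all other items colour by colour, and pack this list into new bins with one run of Harmonic.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:budget}
For fixed $\eps>0$, Algorithm~\ref{alg:budget} is a polynomial-time $(1.7,1+\eps)$-approximation.
\end{theorem}
\begin{proof}
The number of bins kept in step 2 is at most the weight of their items. By Lemma~\ref{lem:harmonic}, then, $P\le w(I)+6\le1.7\,\opt(I)+6$. A colour kept in step 2 spans $q_c$ bins. Any other colour is a block of the list in step 3, so it spans at most $w(I_c)+12<q_c+12$ bins. In both cases $P_c\le(1+\eps)\opt(I_c)+O(1)$.
\end{proof}

The same argument closes the gap to Theorem~\ref{thm:lb2}, if we quote one more fact. Use $M$ classes in place of six, giving an item of size $s\le1/M$ the weight $\frac M{M-1}s$. Lee and Lee~\cite{LL} show that the supremum of the weight of a feasible bin then tends to $h_\infty=\lim_m h_m=1.69103\ldots$ as $M\to\infty$. Part (b) of the lemma holds with $M$ and $2M$ in place of $6$ and $12$. So for large $M$, Algorithm~\ref{alg:budget} is an $(h_\infty+\eps,1+\eps)$-approximation, and by Theorem~\ref{thm:lb2} no smaller constant can replace $h_\infty$ for all $\eps$. None of our theorems depends on this remark.

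\section{Online Algorithms}

\subsection{Impossibility of online $(O(1),O(1))$-approximation}

An algorithm with bounded bin stretch can hold little space in reserve. If each round is much larger than all earlier rounds together, almost all of its items must go into new bins.

\begin{theorem}\label{thm:online-lb}
Suppose that an online algorithm always uses at most $\alpha\,\opt(I)+K$ bins. For every $k\ge1$ there is an instance on which some colour $c$ has $\opt(I_c)=1$ but spans $k$ bins. Hence there is no online $(\alpha,\beta)$-approximation for any constants $\alpha$ and $\beta$.
\end{theorem}
\begin{proof}
Fix a positive integer $a\ge\alpha+K$, so that the algorithm always uses at most $a\,\opt(I)$ bins. Let $r=ak+1$ and take $n=r^k$ colours. In round $j=0,\dots,k-1$, present one item of each colour, of size $r^j/n$. Every colour has total size $(1+r+\dots+r^{k-1})/n<1$, so $\opt(I_c)=1$.

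Exactly $n/r^j$ items of round $j$ fill a bin, so that round fits into $r^j$ bins. When round $j$ begins, the number of bins the algorithm has used is therefore at most
\[
a\sum_{i<j}r^i=\frac{r^j-1}{k}<\frac{r^j}{k}.
\]
Call an item of round $j$ \emph{lucky} if it goes into one of these bins. Each round has fewer than $(r^j/k)(n/r^j)=n/k$ lucky items, so there are fewer than $n$ in all. Thus some colour has no lucky item. Its $k$ items lie in bins first used in $k$ different rounds, so it spans $k$ bins. For the last claim, take $k>\beta+K$.
\end{proof}

The conclusion does not depend on $\opt(I_c)$ being small. Appending $x-1$ items of size $1$ and colour $c$ makes $\opt(I_c)=x$, and we are free to take $k=x^2$. So the colour stretch is also unbounded as $\opt(I_c)\to\infty$.

The proof also covers randomized algorithms with guarantees in expectation, because the instance depends only on $a$ and $k$. The expected number of lucky items is less than $n$, so some colour has expected span greater than $k-1$.

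\subsection{An online $(1.7+\eps,1.7)$-approximation}

Now assume that all sizes are at least $\eps$. As in~\cite{TX}, each colour starts in shared bins and later moves to private ones. We pack both kinds with Harmonic. Since weights are additive, each separate run then adds only six bins to the bound.

\begin{algorithm}[ht]
\caption{\textsc{Shared bins, then private bins}}\label{alg:online}
\begin{algorithmic}[1]
\STATE Let $g=\lceil6/\eps^2\rceil$.
\STATE Send the first $g$ items of each colour to one run of Harmonic, shared by all colours.
\STATE Send all later items of colour $c$ to a private run of Harmonic for $c$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Fix $\eps>0$. On instances with all sizes at least $\eps$, Algorithm~\ref{alg:online} is an online $(1.7+\eps,1.7)$-approximation, and in particular a $(2+\eps,1.7)$-approximation.
\end{theorem}
\begin{proof}
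Colour $c$ spans at most $g$ shared bins, so Lemma~\ref{lem:harmonic} gives
\[
P_c\le g+w(I_c)+6\le1.7\,\opt(I_c)+g+6.
\]
Suppose that $t$ colours start a private run. Each of them has total size at least $g\eps\ge6/\eps$, so $6t\le\eps\,s(I)\le\eps\,\opt(I)$. Summing Lemma~\ref{lem:harmonic}(b) over the $t+1$ runs and applying part (a),
\[
P\le w(I)+6(t+1)\le(1.7+\eps)\opt(I)+6.\qedhere
\]
\end{proof}

The additive term for each colour is $O(1/\eps^2)$, as it is for the $(2+\eps,1.7)$ algorithm of~\cite{TX}.

\section{Open Problems}

\begin{itemize}
\item {\bf The full offline tradeoff.} The results above describe the two ends, where one of the stretches tends to $1$. What is the least possible bin stretch for an intermediate colour stretch, such as $\beta=2$?

\item {\bf Beyond Harmonic.} When sizes are bounded below by a small constant, can an online algorithm keep both stretches below some fixed number smaller than $h_\infty$, with only the additive terms depending on the size bound?
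\end{itemize}

\end{document}
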